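# Lower Bounds for Enlarging Balls to Maximal Decision-Diagram-Free Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Davarnia derive intersection cuts from convex sets whose interiors avoid the solution set of a decision diagram (DD). They enlarge an $\ell_\infty$-ball to a maximal DD-free set in linear time, whereas their enlargement of an $\ell_p$-ball need not be maximal. We show that this asymmetry is inherent. Fix $p\in[1,\infty)$, and let $d_p$ be the $\ell_p$-distance from the point being separated to the solution set. Their maximal box contains the $\ell_p$-ball of radius $d_\infty$. For every $\varepsilon>0$, it is NP-hard to approximate the cut of any maximal DD-free set containing a DD-free $\ell_p$-ball of radius $(1+\varepsilon)d_\infty$. Under the randomized exponential time hypothesis, this remains intractable in dimension $n$ when $d_p/d_\infty\ge n^{1/(3p)-o(1)}$; the ratio never exceeds $n^{1/p}$. Without complexity assumptions, we construct diagrams of size $s$ for which every maximal DD-free set containing the ball of radius $d_p$ requires linear extended formulations of size $2^{s^{\Omega(1)}}$. We also obtain a superpolynomial semidefinite bound. Finally, for radius $d_p$, enlargement has a closed form at width one and is NP-hard at width two.

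**Keywords:** Decision diagrams; Maximal $S$-free sets; Intersection cuts; Hardness of approximation; Extended formulations

## 1. Introduction

An intersection cut is generated from a convex set that has the current relaxation solution, and no feasible point, in its interior [3]. A larger set gives a cut that is at least as strong. It is therefore natural to start from a simple set, such as a ball, and enlarge it until it is maximal.

Qiu and Davarnia [19] pursue this plan for mixed-integer nonlinear programs (MINLPs) whose constraints are relaxed by interval decision diagrams (IDDs). One pass through the diagram gives the distance $d_p$ to its solution set, and hence a DD-free $\ell_p$-ball. For $p=\infty$, they expand this ball in linear time to a box that is maximal among all DD-free convex sets. For $p<\infty$, they expand it through larger balls, and they observe that even a maximal ball need not be a maximal set.

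The box contains the $\ell_p$-ball of radius $d_\infty\ge d_p/n^{1/p}$, so it may give up most of the available radius. This raises the question of how much more of the ball a tractable maximal set can be guaranteed to retain. We prove that the radius $d_\infty$ is a sharp threshold, and that for some diagrams no maximal set containing the whole ball has a small formulation.

### 1.1. Review of Relevant Work

Cuts from distance balls were studied by Bienstock et al. [7]. Maximal sets have been described for lattices [6] and constructed explicitly for quadratic constraints [18]. The closest work is [19], which proves that recognizing a DD-free polyhedron is coNP-complete and that recognizing its maximality is NP-complete. Those results concern a polyhedron chosen by an adversary. They leave open that an algorithm could choose a convenient maximal set, and they hold at width one, where we show that such a choice exists. Our width-two reduction adapts their use of slabs. We are not aware of earlier lower bounds on constructing maximal DD-free sets.

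Our gap problem is a form of list satisfiability, studied by Barto and Kozik [5] and Guruswami et al. [12]. Codes have been used before to create gaps without the PCP theorem; see, e.g., [15]. Our polynomial gap combines two standard tools, list recovery of random codes and random linear fingerprints.

Angulo et al. [1] show that forbidding one vertex can make an easy polytope hard. Our formulation bounds use the lifting theorems of Kothari et al. [16] and Lee et al. [17]. We apply them to a count of violations minus a small constant, a type of matrix considered by Göös et al. [9] and Hrubeš [13].

### 1.2. Contributions

All statements hold for every fixed $p\in[1,\infty)$.

**Contributions to the MINLP literature.** Theorem 2 shows that exceeding the radius $d_\infty$ by any fixed factor $1+\varepsilon$ is NP-hard, even if the cut coefficients may be overestimated by a factor $2^n$. Under the randomized exponential time hypothesis (ETH), no polynomial-time procedure can guarantee radius $d_p/n^{c/p}$ for a constant $c<1/3$. The box of [19] attains $c=1$. We do not determine the best exponent between these values.

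**Contributions to the DD literature.** Theorem 1 locates the onset of hardness for the full ball at width two. Theorem 3 gives unconditional lower bounds on linear and semidefinite formulations of every maximal set containing the full ball. Theorems 2 and 3 use diagrams of unbounded width. Both rest on Lemma 1, which controls all maximal sets containing a ball simultaneously.

Section 2 defines the problem, and Section 3 treats widths one and two. Section 4 gives the main construction. Sections 5 and 6 derive the computational and formulation bounds, and Section 7 states what remains open.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathcal B_p(\bar x,r)$ for the closed $\ell_p$-ball with center $\bar x$ and radius $r$. For a vector $\omega$ and an index set $X$, let $\omega(X)=\sum_{i\in X}\omega_i$. Throughout, $p\in[1,\infty)$ is fixed, and constants may depend on it.

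### 2.2. Decision Diagrams and DD-Free Sets

An IDD is a layered directed graph with one root, one terminal, and $n$ layers of arcs, each arc labeled by a compact interval. The product of the labels along a root–terminal path is a *path box*. The union $S\subseteq\mathbb R^n$ of the path boxes is the solution set, which we assume nonempty. The *width* is the largest number of nodes in a layer, and the *size* is the encoding length. We call an IDD *deterministic* if arcs leaving the same node have disjoint labels.

A convex set $\mathcal C$ is *DD-free* if $\operatorname{int}(\mathcal C)\cap S=\emptyset$. It is *maximal* if no DD-free set strictly contains it. We use the following result of [19, Section 5.1].

**Fact 1.** *Every full-dimensional maximal DD-free set is a polyhedron. A full-dimensional DD-free polyhedron is maximal if and only if the relative interior of each facet meets $S$.*

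### 2.3. Problem Formulation

Let $\bar x\notin S$, and let $d_p$ and $d_\infty$ be its distances to $S$ in the two norms. A *completion* of a DD-free ball is a maximal DD-free set containing it. Completions exist by Zorn's lemma. The coefficient of a ray $v$ in the intersection cut from $\mathcal C$ is the gauge
$$\gamma_{\mathcal C}(v)=\inf\{t>0:\bar x+v/t\in\mathcal C\},$$
which is sublinear in $v$.

A completion can have exponentially many facets, so we ask only for cut coefficients.

**Definition 1 (Completion problem).** The input consists of a rational IDD, a rational point $\bar x\notin S$, a radius $r\in(0,d_p]$ that is rational or equal to $d_p$, linearly independent rational rays $v^j$, and a rational tolerance $\zeta>0$. The task is to output numbers $\pi_j$ such that some completion $\mathcal C$ of $\mathcal B_p(\bar x,r)$ satisfies
$$\gamma_{\mathcal C}(v^j)\le\pi_j\le 2^n\gamma_{\mathcal C}(v^j)+\zeta\qquad\text{for all }j.$$

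Independent rays extend to a simplicial cone. Hence any procedure that generates the intersection cut of a completion of its own choice solves this problem. For $r\le d_\infty$, the box expansion of [19, Section 5.2] solves it exactly in polynomial time.

## 3. Diagrams of Width One and Two

At width one, $S=\prod_i S_i$. Let $\delta_i$ be the distance from $\bar x_i$ to $S_i$, and let $J=\{i:\delta_i>0\}$. For $i\in J$, let $(l_i,u_i)$ be the component of $\mathbb R\setminus S_i$ containing $\bar x_i$; one endpoint may be infinite. Part (i) below is a weighted form of the octahedron of Balas et al. [4].

**Theorem 1.**

(i) *At width one, the set*
$$\mathcal C=\Big\{x:\sum_{i\in J}\delta_i^{p-1}\min\{x_i-l_i,\;u_i-x_i\}\ge0\Big\}$$
*is a completion of $\mathcal B_p(\bar x,d_p)$.*

(ii) *The completion problem with $r=d_p$ is NP-hard for deterministic IDDs of width two.*

*Proof.* (i) The $i$-th minimum is at least $\delta_i-|x_i-\bar x_i|$. By Hölder's inequality, the sum is at least $d_p^p-d_p^{p-1}\|x-\bar x\|_p$, so $\mathcal C$ contains the ball.

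The set $\mathcal C$ has one linear inequality for each choice of a finite endpoint $e_i\in\{l_i,u_i\}$, $i\in J$. On $S$ every minimum is nonpositive, so some inequality is tight or violated. Thus $\mathcal C$ is DD-free. The point equal to $e_i$ on $J$ and to $\bar x_i$ elsewhere belongs to $S$. It is tight for its own inequality and satisfies all others strictly. Fact 1 gives maximality.

(ii) Given positive integers $a_1,\dots,a_n$ with $n\ge2$, it is NP-complete to decide whether $\sum_i\sigma_ia_i=0$ for some nonzero $\sigma\in\{0,\pm1\}^n$ [22]. Let $\tau=1/(4n)$ and $\bar x=0$.

Each inner layer has two nodes, $+$ and $-$. The root has an arc labeled $\tau$ to $+$ and an arc labeled $-\tau$ to $-$. Each node $\pm$ has an arc labeled $\pm\tau$ to the next node of the same sign. Every node of layer $i$ also has arcs labeled $a_i$ and $-a_i$ to the next node $+$. All arcs of the last layer end at the terminal.

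The set $S$ consists of $\pm\tau\mathbf 1$ and points $b+\rho$, where $b=(\sigma_ia_i)_i$, $\sigma\ne0$, and $\rho$ is zero on the support of $\sigma$ and $\pm\tau$ elsewhere. Every nonzero $\sigma$ occurs. Hence $d_p=\tau n^{1/p}$. The norm is differentiable at $\pm\tau\mathbf 1$, so the ball has a unique supporting hyperplane at each of these points. Every completion $\mathcal C$ therefore lies in the slab $\{x:|\mathbf 1^\top x|\le1/4\}$.

Let $a_*=\max_i a_i$, $\alpha=1/(\lceil p\rceil n^2a_*)$, and $\zeta=2^{-n-4}\alpha$. Let $v^j$ be the $j$-th unit vector minus $\frac{1-\zeta}{n}\mathbf 1$. These $n$ rays are linearly independent.

If no solution $\sigma$ exists, then $|\mathbf 1^\top(b+\rho)|\ge3/4$ for all the points $b+\rho$. The slab is then the only completion, and $\gamma_{\mathcal C}(v^j)=4\zeta$. Thus $\pi_j<\alpha/2$ for all $j$.

Suppose that $\sigma$ is a solution. Then $\gamma_{\mathcal C}(b+\rho)\ge1$ and
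$$\gamma_{\mathcal C}(\rho)\le\|\rho\|_p/d_p\le(1-1/n)^{1/p}\le1-1/(pn),$$
so $\gamma_{\mathcal C}(b)\ge1/(pn)$. Moreover,
$$b=\sum_j(b_j+a_*)v^j+a_*\zeta(-\mathbf 1).$$
The coefficients $b_j+a_*$ are nonnegative and sum to $na_*$, while $\gamma_{\mathcal C}(-\mathbf 1)\le4n$. Sublinearity gives $\max_j\gamma_{\mathcal C}(v^j)\ge\alpha-4\zeta>\alpha/2$. The output therefore distinguishes the two cases. ∎

This reduction uses large numbers and exact tangency, and it fails if the ball is shrunk. The next construction needs no tangency.

## 4. Diagrams from Set Families

The idea is to represent a set $A$ by the orthant $\{x:x_i\ge1\text{ for }i\in A\}$. A box excludes this orthant through a single inequality $x_i\le1$. A ball of radius greater than one forbids such inequalities, so each facet must spread its weight over several elements. In addition, the orthant of a superset of $A$ is hidden behind that of $A$. The facets of a completion thus reveal whether one family of sets is entirely hidden behind another.

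### 4.1. IDD Construction

A *set diagram* on $[m]$ is a layered graph with $m$ layers of arcs marked $0$ or $1$. It may be nondeterministic. It represents the subsets of $[m]$ whose indicator vectors are read along its root–terminal paths.

Let $\mathcal F\ne\emptyset$ and $\mathcal T$ be families given by set diagrams, and suppose that all their members have at least $k\ge1$ elements. Fix a rational $\beta\in(0,1)$, and put
$$M=\lceil m/\beta\rceil,\qquad\lambda=1+\beta/2,\qquad \mathcal R_A=\prod_{i\in A}[1,M]\times\prod_{i\notin A}[-M,M].$$
The IDD $\mathtt D(\mathcal F,\mathcal T,\beta)$ is obtained in three steps.

1. In the diagram of $\mathcal F$, replace the marks $1$ and $0$ by $[1,M]$ and $[-M,M]$.
2. In the diagram of $\mathcal T$, use these intervals multiplied by $\lambda$. Identify the two roots and the two terminals.
3. Insert a variable $y_i$ before each variable $x_i$. Subdivide every arc, keep its label on the second half, and label the first half by a point of $[0,\beta/(8m)]$. Use distinct, equally spaced points for distinct arcs.

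The result is deterministic, has $n=2m$ variables, and is computable in polynomial time. Its path boxes have the form $\mathcal R_A\times\{y\}$ for $A\in\mathcal F$ and $\lambda\mathcal R_A\times\{y\}$ for $A\in\mathcal T$, where $\|y\|_1\le\beta/8$. With $\bar x=0$,
$$d_\infty=1,\qquad d_p\ge k^{1/p}.\tag{1}$$

### 4.2. Gauge Bounds

Call a set *exposed* if it belongs to $\mathcal F$, or if it belongs to $\mathcal T$ and contains no member of $\mathcal F$. The next lemma bounds the gauge of every completion from both sides.

**Lemma 1.** *Let $1\le r\le d_p$, and let $\mathcal C$ be any completion of $\mathcal B_p(0,r)$ for $\mathtt D(\mathcal F,\mathcal T,\beta)$. For $z\in\mathbb R^m$, write $\gamma(z)=\gamma_{\mathcal C}(z,0)$.*

(i) *Let $\eta\in(0,1]$ and $\ell\ge1$ satisfy $(1+\eta)\ell^{1/p}\le r$, and let $z\in[-1,\eta]^m$. Suppose that, for every exposed $A$, either $z\le0$ on $A$ or $z_i=-1$ for all but at most $\ell$ elements of $A$. Then $\gamma(z)\le2\beta$.*

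(ii) *For each $A\in\mathcal T$ there is $\omega\in[0,1]^A$ such that*
$$\omega(A)\ge1-\beta,\qquad \omega(X)\le|X|^{1/p}/r\quad\text{for all }X\subseteq A,\tag{2}$$
*and $\gamma(z)\ge\sum_{i\in A}\omega_iz_i-\beta$ for all $z\in[-1,1]^m$.*

*Proof.* We first examine a linear form $w^\top x+\tilde w^\top y$ that is at most $1$ on $\mathcal C$ and at least $1$ on a path box belonging to $A$. Since $\mathcal C$ contains the ball, all coefficients have absolute value at most $1$, and $\sum_{i\in X}|w_i|\le|X|^{1/p}/r$ for every $X\subseteq[m]$. Let $\omega_i=\max\{w_i,0\}$ for $i\in A$, and let $b=\|w\|_1-\omega(A)$. Then
$$\omega(A)-Mb=\min_{x\in\mathcal R_A}w^\top x\ge\frac{1-\beta/8}{\lambda}\ge1-\beta.$$
Thus (2) holds and $b\le m/M\le\beta$. Consequently,
$$\Big|w^\top z-\sum_{i\in A}\omega_iz_i\Big|\le\beta\qquad\text{for all }z\in[-1,1]^m.\tag{3}$$
Every path box can be separated from $\operatorname{int}(\mathcal C)$, which contains the origin, by a form of this kind. Since $\gamma(z)\ge w^\top z$, part (ii) follows.

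We next show that $\mathcal C$ meets only path boxes of exposed sets. Suppose that $A\in\mathcal T$ contains $A'\in\mathcal F$, and that a point $(\lambda x,y)$ of a path box of $A$ lies in $\mathcal C$. Since $x\in\mathcal R_A\subseteq\mathcal R_{A'}$, some point $(x,y')$ with $\|y'\|_1\le\beta/8$ belongs to $S$. Write
$$(x,y')=\frac1\lambda(\lambda x,y)+\Big(1-\frac1\lambda\Big)(0,y''),\qquad y''=\frac{\lambda y'-y}{\lambda-1}.$$
We have $\|y''\|_p\le(\lambda+1)/4<1$, so $(0,y'')$ is interior to $\mathcal C$. Then $(x,y')$ is also interior to $\mathcal C$, a contradiction.

Now take a facet inequality $w^\top x+\tilde w^\top y\le1$ of $\mathcal C$. By Fact 1, the relative interior of the facet meets a path box, which must belong to an exposed set $A$. The form is at least $1$ on that box. Otherwise, a short move from the common point within the box would enter $\operatorname{int}(\mathcal C)$. Hence (2) and (3) apply.

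If $z\le0$ on $A$, then $w^\top z\le\beta$. Otherwise, $X=\{i\in A:z_i\ne-1\}$ has at most $\ell$ elements, and
$$w^\top z\le(1+\eta)\,\omega(X)-\omega(A)+\beta\le1-(1-\beta)+\beta=2\beta.$$
The gauge $\gamma(z)$ is the maximum of $0$ and the values $w^\top z$ over all facets. This proves (i). ∎

## 5. Hardness Beyond the Box Radius

We use the randomized ETH in the following form, which is equivalent to the usual one by sparsification [14]: no bounded-error algorithm decides 3-SAT formulas with $N$ clauses in time $2^{o(N)}$.

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1]$, and consider the completion problem on deterministic IDDs with $r=(1+\varepsilon)d_\infty$.*

(i) *For every constant $\kappa\ge2$, the problem is NP-hard on instances with $d_p\ge\kappa d_\infty$.*

(ii) *Under the randomized ETH, it has no polynomial-time algorithm on instances with*
$$d_p\ge\big(n^{1/3}/\log^3n\big)^{1/p}d_\infty.$$

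A completion of a larger ball also completes a smaller one. The hardness therefore extends to all larger radii up to $d_p$. In particular, (ii) excludes the radius $d_p/n^{c/p}$ for every constant $c<1/3$.

### 5.1. Reduction from a Word Problem

A *word system* has positions $1,\dots,L$, partitioned into $V$ nonempty *columns*. It also has a set of words $\mathcal W\subseteq[q]^L$, given by the root–terminal paths of a layered graph whose arcs carry symbols. A word is *consistent* if it is constant on each column. It is *$k$-scattered* if some column has $k$ positions along which the symbols strictly increase or strictly decrease.

The *$k$-gap problem* is to distinguish two cases:

- **Yes:** some word of $\mathcal W$ is consistent.
- **No:** every word of $\mathcal W$ is $k$-scattered.

**Lemma 2.** *For $k\ge3^p$, the $k$-gap problem reduces in polynomial time to the completion problem on a deterministic IDD with $n=2Lq$, $d_\infty=1$, $d_p\ge k^{1/p}$, and $r=1+\varepsilon$.*

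*Proof.* Order the ground set $[L]\times[q]$ lexicographically. Let $\mathcal T$ consist of the sets $\{(j,w_j):j\in[L]\}$ for $w\in\mathcal W$. Let $\mathcal F$ consist of all sets $\{(j_1,a_1),\dots,(j_k,a_k)\}$ in which $j_1<\dots<j_k$ lie in one column and $a_1,\dots,a_k$ is strictly monotone.

Subdividing the arcs of the word graph gives a set diagram for $\mathcal T$. A diagram for $\mathcal F$ stores the column, the direction, the last chosen element, and the number of chosen elements. Both have polynomial size. If $\mathcal F=\emptyset$, it suffices to test whether $\mathcal W$ is empty. We may thus assume that $\mathcal F\ne\emptyset$, which gives $L,q\ge k$.

Use $\mathtt D(\mathcal F,\mathcal T,\beta)$ with $\beta=\zeta=\varepsilon/(2^{n+3}V)$. The distances follow from (1). For each column $v$ and symbol $a$, take the ray $(z^{v,a},0)$, where
$$z^{v,a}_{(j,b)}=\begin{cases}\varepsilon,&j\text{ lies in column }v\text{ and }b=a,\\-1,&j\text{ lies in column }v\text{ and }b\ne a,\\0,&\text{otherwise.}\end{cases}$$
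Different columns have disjoint supports, and the $q\times q$ matrix $(1+\varepsilon)I-\mathbf 1\mathbf 1^\top$ is nonsingular because $q\ge3$. Hence the rays are linearly independent.

In the No case, only members of $\mathcal F$ are exposed. On a member in column $v$, all but at most one entry of $z^{v,a}$ equal $-1$. On the other members, $z^{v,a}$ vanishes. Lemma 1(i), with $\eta=\varepsilon$ and $\ell=1$, gives $\gamma(z^{v,a})\le2\beta$. Every output is therefore at most $2^{n+1}\beta+\zeta<\varepsilon/(2V)$.

In the Yes case, let a consistent word have symbol $a_v$ in column $v$. The vector $z=\sum_vz^{v,a_v}$ has entries in $[-1,1]$ and equals $\varepsilon$ on the corresponding member of $\mathcal T$. By Lemma 1(ii),
$$\sum_v\gamma(z^{v,a_v})\ge\gamma(z)\ge\varepsilon(1-\beta)-\beta\ge\varepsilon/2.$$
Some output is therefore at least $\varepsilon/(2V)$. ∎

### 5.2. A Polynomial Gap

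We now ask a word to write down many assignments, each passing its own random test. If the formula is unsatisfiable, short lists of symbols cannot pass all the tests.

**Lemma 3.** *For large $N$, a randomized algorithm maps a 3-SAT formula with $N$ clauses, in time $2^{O(N^{3/4})}$, to a word system with*
$$q=2^{\lceil\sqrt N\rceil},\qquad V=O(N),\qquad L=2q^2V^3.$$
*If the formula is satisfiable, some word is consistent. Otherwise, with probability at least $4/5$, every word is $(q/4)$-scattered.*

*Proof.* Split the clauses into $G=\lceil N^{1/4}\rceil$ groups of at most $\lceil N^{3/4}\rceil$ clauses. Let $X_g$ be the set of assignments to the variables of group $g$ that satisfy its clauses. With $h=3\lceil N^{3/4}\rceil+1$, we have $|X_g|\le2^{h-1}$.

For $\xi\in\prod_gX_g$, define a vector $\Delta(\xi)$ over $\mathbb F_2$. It has one entry for each variable and each pair of groups containing it, namely the sum of the two assigned values. We can write $\Delta(\xi)=\sum_g\Delta_g(\xi_g)$. The formula is satisfiable exactly when $\Delta(\xi)=0$ for some $\xi$.

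*Construction.* The columns are the $V=Gh$ pairs $(g,i)\in[G]\times[h]$. For each column, choose a uniformly random function $\chi_{g,i}:X_g\to[q]$. The positions form $qV$ consecutive *windows*, each consisting of $2qV$ *rows*. A row has one position per column, in lexicographic order. For each row, choose a uniformly random linear map $H$ into $\mathbb F_2^s$, where
$$s=\lceil G\log_2(2qh)\rceil+1=O(N^{3/4}).$$
All choices are independent. A word belongs to $\mathcal W$ if each row reads $(\chi_{g,i}(\xi_g))_{g,i}$ for some $\xi$ with $H\Delta(\xi)=0$. Different rows may use different $\xi$.

Within a row, the layered graph stores only the current $\xi_g$ and a partial sum of the vectors $H\Delta_g(\xi_g)$. Its width is at most $2^{h+s}$, which gives the time bound. A satisfying assignment, used in every row, gives a consistent word.

*Soundness.* Suppose that the formula is unsatisfiable. A *list family* assigns to each column a set of at most $q/2$ symbols. It *covers* $\xi_g$ if all $h$ symbols $\chi_{g,i}(\xi_g)$ belong to their lists, and it covers $\xi$ if it covers every $\xi_g$.

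Fix the lists of one group. Its assignments are covered independently, each with probability at most $2^{-h}$. The probability that at least $2qh$ of them are covered is at most $(|X_g|2^{-h})^{2qh}\le2^{-2qh}$. There are at most $2^{qh}$ choices of lists for the group. Except with probability $G2^{-qh}\le1/10$, every list family therefore covers at most $(2qh)^G\le2^{s-1}$ tuples. Fix functions $\chi_{g,i}$ with this property.

Every tuple has $\Delta(\xi)\ne0$ and passes the test of a given row with probability $2^{-s}$. A fixed list family thus covers a passing tuple for that row with probability at most $1/2$. It does so for all rows of a given window with probability at most $2^{-2qV}$. There are at most $2^{qV}$ list families and $qV$ windows. Except with probability $qV2^{-qV}\le1/10$, no list family succeeds in any window.

It follows that, in every word of $\mathcal W$, each window has a column showing more than $q/2$ distinct symbols. Some column does so in $q$ windows. Let $Y_1,\dots,Y_q$ be its symbol sets in these windows, in order. There are more than $q^2/2$ pairs $(i,a)$ with $a\in Y_i$, and $a-i$ takes fewer than $2q$ values. More than $q/4$ pairs share one value, and they give a strictly increasing sequence. ∎

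*Proof of Theorem 2.* (i) Fix an integer $k\ge\max\{3,\kappa\}^p$. By the PCP and parallel repetition theorems [2, 20], there is a constant $q$ for which the following is NP-hard. Given a graph and relations $R_e\subseteq[q]^2$ on its edges, distinguish whether some vertex labeling satisfies all relations or every labeling satisfies less than a fraction $k^{-4}$ of them.

Use one column per nonisolated vertex and two consecutive positions per edge, and let $\mathcal W=\prod_eR_e$. A satisfying labeling gives a consistent word. If some word is not $k$-scattered, the Erdős–Szekeres theorem shows that each of its columns has at most $(k-1)^2$ distinct symbols. Choosing one of these at random for each vertex satisfies each relation with probability at least $k^{-4}$. Hence the $k$-gap problem is NP-hard, and Lemma 2 applies.

(ii) Combine Lemmas 2 and 3 with $k=q/4$. Then $n=4q^3V^3$ and $V=O(\log^2n)$, so $k\ge n^{1/3}/\log^3n$ for large $N$. A polynomial-time completion algorithm would decide 3-SAT with bounded error in time $2^{O(N^{3/4})}$. ∎

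## 6. Extended Formulations of Completions

Theorem 2 leaves open that a compactly described completion always exists and is merely hard to find. We now exclude this for linear and semidefinite descriptions when $r=d_p$.

A *linear lift of size $s$* expresses a set as an affine image of a polyhedron with $s$ inequalities. A *semidefinite lift of size $s$* uses an $s\times s$ linear matrix inequality instead. For comparison, the $\ell_1$-ball and the completion in Theorem 1(i) have linear lifts of size $O(n)$.

**Theorem 3.** *There are explicit deterministic IDDs $\mathtt D_{V,q}$, for integers $V\ge4$ and $q\ge2$, of size $|\mathtt D_{V,q}|=(Vq)^{O(1)}$, with the following properties at $\bar x=0$.*

(i) *There is $c>0$ such that, for every large $V$ and a suitable $q=V^{O(1)}$, every linear lift of every completion of $\mathcal B_p(0,d_p)$ has size at least $2^{|\mathtt D_{V,q}|^c}$.*

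(ii) *For every $t$ there is $V$ such that, for all large $q$, every semidefinite lift of every such completion has size at least $|\mathtt D_{V,q}|^t$.*

### 6.1. IDD Construction

Let $E$ be the set of three-element subsets of $[V]$, and put
$$B=3|E|,\qquad K=B|E|,\qquad\eta=\frac1{\lceil p\rceil(K+2)},\qquad\beta=\frac{\eta^2}{16V},\qquad\delta=\frac{\eta^2}{4VB}.$$
It is essential that $\delta=V^{-O(1)}$ does not depend on $q$.

The ground set has one consecutive block for each $e\in E$. The block contains *selectors* $(e,\sigma,j)$ for $\sigma\in[q]^e$ and $j\in[B]$. It also contains *occurrences* $[e,i,a]$ for $i\in e$ and $a\in[q]$. For a choice $\boldsymbol\sigma=(\sigma_e)_{e\in E}$, define
$$\mathrm{Sel}(\boldsymbol\sigma)=\{(e,\sigma_e,j):e\in E,\ j\in[B]\},\qquad \mathrm{Occ}(\boldsymbol\sigma)=\{[e,i,\sigma_e(i)]:e\in E,\ i\in e\}.$$
These sets have $K$ and $B$ elements, respectively.

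Let $\mathcal T$ consist of the sets $\mathrm{Sel}(\boldsymbol\sigma)\cup\mathrm{Occ}(\boldsymbol\sigma)$. Let $\mathcal F$ consist of the sets
$$\mathrm{Sel}(\boldsymbol\sigma)\cup\{[e,i,a],[e',i,a']\},\qquad e\ne e',\ a\ne a'.$$
We say that such a set has a *conflict at $i$*. Set diagrams for these families store only the current $\sigma_e$ and, for $\mathcal F$, the conflicting pair. Define $\mathtt D_{V,q}=\mathtt D(\mathcal F,\mathcal T,\beta)$.

Since $(1+\eta)^p\le\exp(1/(K+2))\le(K+2)/(K+1)$, relation (1) gives
$$(1+\eta)(K+1)^{1/p}\le d_p.\tag{4}$$

### 6.2. Completions as Certificates of Infeasibility

Consider vectors $\theta$ indexed by the pairs $(e,\sigma)$ with $\sigma\in[q]^e$. For $u\in[q]^V$, let $\theta(u)=\sum_{e\in E}\theta_{e,u|_e}$. A binary $\theta$ lists the forbidden triples of a constraint system, and $\theta(u)$ counts the constraints violated by $u$. The next lemma shows that every completion certifies the infeasibility of every infeasible system of this kind, with margin $\delta$.

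**Lemma 4.** *Suppose that a completion $\mathcal C$ of $\mathcal B_p(0,d_p)$ has a linear or semidefinite lift of size $s$. Then there is a polytope $\mathcal P$ with a lift of the same type and size at most $Vqs+2|E|q^3$ such that:*

(a) *$\mathcal P$ contains every binary $\theta$ with $\theta(u)\ge1$ for all $u$;*

(b) *$\theta(u)\ge\delta$ for all $\theta\in\mathcal P$ and all $u$.*

*Proof.* For $i\in[V]$ and $a\in[q]$, let $z(\theta,i,a)$ equal $-\theta_{e,\sigma}$ on each selector $(e,\sigma,j)$. Let it equal $\eta$ on the occurrences $[e,i,a]$, $-1$ on the occurrences $[e,i,b]$ with $b\ne a$, and $0$ on all other occurrences. Define
$$\mathcal P=\{\theta:0\le\theta\le\mathbf 1,\ \gamma(z(\theta,i,a))\le2\beta\ \text{ for all }i,a\}.$$
Each gauge condition says that $(z(\theta,i,a)/(2\beta),0)$, an affine function of $\theta$, lies in the polyhedron $\mathcal C$. Thus $\mathcal P$ is a polytope, and $Vq$ copies of the lift of $\mathcal C$ together with the bounds give the stated lift.

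For (a), we apply Lemma 1(i) with $\ell=K+1$, as (4) permits. There are three kinds of exposed sets.

- On a member of $\mathcal F$ with a conflict at $i$, one of the two occurrences has entry $-1$. At most $K+1$ entries differ from $-1$.
- On any other member of $\mathcal F$, all entries are nonpositive.
- An exposed member of $\mathcal T$ contains no conflicting pair, so $\sigma_e=u|_e$ for some $u\in[q]^V$ and all $e$. Some $e$ has $\theta_{e,u|_e}=1$, and its $B$ selectors have entry $-1$. At most $K$ entries differ from $-1$.

Hence $\theta\in\mathcal P$.

For (b), fix $u$, and take the member $\mathrm{Sel}\cup\mathrm{Occ}$ of $\mathcal T$ with $\sigma_e=u|_e$. Let $\omega$ be given by Lemma 1(ii). By (2) and (4), $\omega(\mathrm{Sel})\le1/(1+\eta)\le1-\eta/2$. Thus $\omega(\mathrm{Occ})\ge\eta/2-\beta$. Sum the bound of Lemma 1(ii) over the $V$ vectors $z(\theta,i,u_i)$. Since $\omega\le\mathbf 1$, we obtain
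$$2\beta V\ge\eta\,\omega(\mathrm{Occ})-VB\,\theta(u)-\beta V.$$
Therefore $VB\,\theta(u)\ge\eta^2/2-4\beta V=\eta^2/4$, which is (b). ∎

### 6.3. Size Bounds

We use four published results. Degrees refer to multilinear polynomials on the Boolean cube. For $f\ge0$, $\deg_+f$ is the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each.

**Fact 2** ([23, 8, 10]). *If a polytope has a linear (semidefinite) lift of size $s$, then every finite matrix of slacks of valid inequalities at points of the polytope has nonnegative (positive semidefinite) rank at most $s+1$.*

**Fact 3** ([11, 21]). *There is $c_0>0$ such that, for every large $V$, some unsatisfiable system of distinct parity equations, each on three of $V$ Boolean variables, has the following property. If $\psi$ counts the violated equations, there is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[\psi]=0$, and $\tilde{\mathbb E}[g^2]\ge0$ whenever $\deg g\le c_0V$.*

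**Fact 4** ([16, Theorem 1.7]). *There are constants $c_1,C_1>0$ and functions $\Gamma_b:[2^b]^2\to\{0,1\}$ with the following property. Let $f:\{0,1\}^N\to\mathbb R_{\ge0}$ have mean $1$, and let $b\ge C_1\log N$. Then the matrix with entries $f(\Gamma_b(u_1,y_1),\dots,\Gamma_b(u_N,y_N))$, for $u,y\in[2^b]^N$, has nonnegative rank at least*
$$2^{c_1b\,(\deg_+(f+1/N)-8\deg f)}.$$

**Fact 5** ([17, Theorem 1.8]). *Suppose that $f:\{0,1\}^V\to\mathbb R_{\ge0}$ is not a sum of squares of functions of degree at most $d$. There is $C_f>0$ such that, for $q\ge2V$, the matrix with entries $f(y_{u_1},\dots,y_{u_V})$, for $1\le u_1<\dots<u_V\le q$ and $y\in\{0,1\}^q$, has positive semidefinite rank at least $C_f(q/\log q)^{(d-1)/2}$.*

*Proof of Theorem 3.* Take $\psi$ from Fact 3 and let $f=\psi-\delta$. Then $f>0$ and $\deg f\le3$. For $0\le\delta'<\delta$ we have $\tilde{\mathbb E}[f+\delta']<0$. Hence $f+\delta'$ is not a sum of squares of functions of degree at most $c_0V$. A nonnegative function is the square of a function of the same variables, so also $\deg_+(f+\delta')>c_0V$.

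Write $\psi=\sum_{e\in E}\psi_e$, where $\psi_e$ counts the violated equations on the triple $e$. The equations are distinct, so $\psi_e$ is binary. For any maps $\phi_1,\dots,\phi_V:[q]\to\{0,1\}$, set
$$\theta^\phi_{e,\sigma}=\psi_e\big((\phi_i(\sigma(i)))_{i\in e}\big).$$
Then $\theta^\phi(u)=\psi(\phi_1(u_1),\dots,\phi_V(u_V))\ge1$, so $\theta^\phi\in\mathcal P$ by Lemma 4(a). Its slack in the valid inequality $\theta(u)\ge\delta$ is
$$f(\phi_1(u_1),\dots,\phi_V(u_V)).\tag{5}$$
By Fact 2, a lift of a completion of size $s$ bounds the corresponding rank of the matrix (5) by $Vqs+2|E|q^3+1$.

(i) Add dummy variables so that $f$ has $N=\lceil2|E|/\delta\rceil$ variables. This does not change $\deg_+$. Let $b=\lceil C_1\log N\rceil$ and $q=2^b=V^{O(1)}$. The mean $\mu$ of $f$ is at most $|E|$, so $\mu/N\le\delta/2$ and
$$\deg_+(f/\mu+1/N)>c_0V.$$
Take $\phi_i=\Gamma_b(\cdot,y_i)$. Up to scaling and repeated rows and columns, the matrix of Fact 4 for $f/\mu$ is then a submatrix of (5). Its nonnegative rank is $2^{\Omega(V)}$, so $s\ge2^{\Omega(V)}$. Since the diagram has size $V^{O(1)}$, part (i) follows.

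(ii) Fix $V$, and hence $f$. The choice $\phi_i(a)=y_a$ shows that (5) contains the matrix of Fact 5 with $d=c_0V$. Therefore
$$Vqs+2|E|q^3+1\ge C_f(q/\log q)^{(c_0V-1)/2}.$$
The size of the diagram is polynomial in $q$, with a degree independent of $V$. Choosing $V$ large in terms of $t$, and then letting $q$ grow, proves (ii). ∎

## 7. Conclusion

The box expansion of Qiu and Davarnia yields a maximal DD-free set containing the $\ell_p$-ball of radius $d_\infty$. For finite $p$, guaranteeing any fixed larger multiple of $d_\infty$ whenever that ball is DD-free is NP-hard. Under the randomized ETH, a polynomial loss relative to $d_p$ is unavoidable. For the full ball, hardness begins at width two, and on wider diagrams all completions can require superpolynomial linear or semidefinite formulations.

These are worst-case results for constructed diagrams, and they do not predict the behavior of diagrams compiled from particular applications. Two quantitative questions remain. The first is the least exponent $c\in[1/3,1]$ for which radius $d_p/n^{c/p}$ can be guaranteed efficiently. The second is whether the formulation bounds persist when the ball is shrunk by a constant factor.
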